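# Unbiased Similarity Estimators When the Larger Set Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simpson and Braun-Blanquet similarities of two sets can be estimated without bias from random samples if one is told which set is larger. We determine what it costs to do without this bit. Each set is read once, from a stream with repetitions, using an ideal shared hash function. The memory holds the elements with the largest hash values and any number of auxiliary bits, and its expected size (elements plus bits) is at most $s$. For sets of at most $n$ elements whose sizes are within a factor of two, we prove that the least worst-case variance of an unbiased estimator is $\Theta(L\ln L/s)$, provided that $L=\ln(n/s)$ exceeds an absolute constant. With the missing bit, the variance is $\mathcal O(1/s)$. If a bias $\varepsilon$ is allowed, the same formula holds with $n$ replaced by $\min(n,\varepsilon^{-2})$. In particular, unbiased estimation with vanishing variance is possible exactly when $s$ grows faster than $\log n\log\log n$, which logarithmic-size Affirmative Sampling narrowly misses.

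## 1 Introduction

When many large sets have to be compared, it is common to replace each one by a small sample selected with a hash function. Unbiased estimates are especially useful here, since averaging independent estimates reduces their variance but leaves their bias untouched. Broder [2] gave an unbiased estimator of the Jaccard index. Martínez, Viola and Wang [16] studied many other measures, using samples whose size grows with the unknown size of the set.

Two of their measures need a special proviso:

$$\mathrm{Simpson}(A,B)=\frac{|A\cap B|}{\min(|A|,|B|)},\qquad \mathrm{BB}(A,B)=\frac{|A\cap B|}{\max(|A|,|B|)}.$$

Their unbiasedness statement for these assumes that we know which of $|A|$ and $|B|$ is larger, and they observe that a bias appears otherwise. When the sets are vocabularies of documents, or come from any other stream with repetitions, a counter cannot supply this information. In this work we ask whether the bias can still be removed, by any estimator, and at what price.

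Call a pair of nonempty sets *balanced* if their sizes are within a factor of two. Our results concern one-pass samplers with shared randomness (defined in Sect. 2) and sets of at most $n$ elements.

1. The bias can be removed. We give a sampler with exactly the expected size of Affirmative Sampling with parameter $k$, and estimators that are exactly unbiased for all nonempty sets. For $k\ge135$ divisible by 3, the variance is $\mathcal O(\log\log n/k)$, on all pairs for Braun-Blanquet and on balanced pairs for Simpson.
2. With expected size $s\ge1$ and bias at most $\varepsilon$, the optimal worst-case variance on balanced pairs is
$$\Theta\!\left(\frac{L\ln L}{s}\right),\qquad L=\ln\frac{\min(n,\varepsilon^{-2})}{s},$$
once $L$ exceeds an absolute constant. The lower bound covers arbitrary streaming sketches measured in bits. It is tight for them too when $\varepsilon=0$, $s\le\sqrt n$ and the domain has polynomial size.
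3. The size of our sampler has a heavy tail, and light tails do not suffice. With size always at most $s$, or with Affirmative Sampling of expected size $s$, every estimator of variance at most 1 has worst-case bias $\Omega(1/\sqrt{s\ln s})$, provided that $s$ and $n/(s\ln s)$ are large.

The closest earlier bounds come from three directions. In statistics, non-differentiable functionals such as the larger of two means have no locally asymptotically unbiased estimators [12]; this does not give a cost for samples of random size. Multilevel Monte Carlo [9] reduces bias through a telescoping sum, and random truncation [19] removes it. We use both devices, but their usual analysis for the maximum of a mean and a constant loses the *square* of the number of levels (see [11, Sect. 2]), which corresponds to $L^2/s$ here. Finally, Hadar, Liu, Polyanskiy and Shayevitz [10] show that estimating a correlation with $s$ bits of communication has optimal variance $\Theta(1/s)$. Our problem contains the estimation of the *positive part* of a correlation, and its one-way cost lies strictly between $1/s$ and $L^2/s$.

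**Structure of the Paper.** Section 2 describes the model and our sampler. Section 3 constructs the estimators, and Sect. 4 proves the lower bounds. Section 5 discusses limitations and open questions.

## 2 Sampling

Let $\mathcal U$ be a finite domain, let the hash values $h(x)$, $x\in\mathcal U$, be independent and uniform in $[0,1]$, and write $A^{\ge\tau}=\{x\in A\mid h(x)\ge\tau\}$. The hash function and all other random choices form a source $R$, which is shared and free to read.

A *sampler* reads a stream once. Between two items, its memory consists of a bit string and a possibly empty sample $\mathsf S_A=A^{\ge\tau}$ of the set $A$ seen so far. The update rule, and hence $\tau$, is arbitrary. The *size* $\mathcal S$ is the number of sampled elements plus the number of bits. An ordinary streaming sketch is thus a sampler with an empty sample. An *estimator* is a real function of $R$ and the final memories for two streams.

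Let $\sigma$ be either of our two measures and let $n\le|\mathcal U|$. We define $v_\sigma(n,s,\varepsilon)$ as the infimum of the numbers $v$ for which some sampler and estimator satisfy the following, on all streams with at most $n$ distinct elements:

- $\mathbb E\{\mathcal S\}\le s$;
- on balanced pairs, the bias is at most $\varepsilon$ in absolute value and the variance is at most $v$.

Affirmative Sampling (AS) [15] is a sampler. On a set of $n\ge k$ elements, its size is the number of $k$-records among the hash values. This is a sum of independent Bernoulli variables with means $\min(1,k/i)$, $1\le i\le n$, so its expectation is $k(1+H_n-H_k)$.

Our sampler draws one shared number $U$, uniform in $(0,1)$, and keeps the
$$K=\lfloor k/U\rfloor$$
elements with the largest hash values, or the whole set if it has fewer. Since $\Pr\{K\ge i\}=\min(1,k/i)$, its expected size equals that of AS. It needs no knowledge of $n$ and does not depend on the order of the stream.

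We take $k=3m$ with an integer $m\ge45$, and put
$$m_j=2^jm,\qquad N=\lfloor\log_2(1/U)\rfloor .$$
Then $\Pr\{N=j\}=2^{-j-1}$ and $K\ge3m_N$. For nonempty $A$ and $B$, write
$$\alpha=|A|,\quad\beta=|B|,\quad\gamma=|A\cap B|,\quad u=|A\cup B|,\quad\rho=(\alpha-\beta)/u.$$

At each *level* $j$ we want an estimate of $\rho$ and, independently of it, estimates of the two containment indices. We obtain them from two known ideas: size estimation by exponential minima [4], and the simulation of sampling with replacement from an order sample (see [5]).

**Lemma 1.** *There are random variables $\hat\rho_j,X_j,Y_j$, $j\ge0$, jointly independent of $U$, with the following properties.*

*(a) They can be computed from $\mathsf S_A$, $\mathsf S_B$ and $R$ whenever $K\ge3m_j$.*

*(b) $\hat\rho_j$ is the average of $m_j$ independent copies of $\xi=\mathbf 1_A(x)-\mathbf 1_B(x)$, with $x$ uniform in $A\cup B$. Its mean is $\rho$.*

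*(c) $(X_j,Y_j)$ is independent of $(\hat\rho_0,\dots,\hat\rho_j)$, and*
$$\mathbb E\{X_j\}=\frac\gamma\alpha,\quad\mathbb E\{Y_j\}=\frac\gamma\beta,\quad\mathbb V\{X_j\}\le\frac{6\gamma u}{m_j\alpha^2},\quad\mathbb V\{Y_j\}\le\frac{6\gamma u}{m_j\beta^2}.$$

*Proof.* Give each element $x$ a Poisson process of rate 1, with first arrival $-\ln h(x)$ and later gaps taken from $R$. The arrivals of a set $C$ form a Poisson process of rate $|C|$, with independent uniform labels in $C$.

The first $K$ arrivals of $A$ have their labels in $\mathsf S_A$, and similarly for $B$. Hence the samples determine the first $K$ arrivals of $A$, $B$ and $A\cup B$. The label of such an arrival belongs to $A$ exactly when the arrival is one of $A$; for the first $K$ arrivals of $A\cup B$, this happens exactly when the label is in $\mathsf S_A$. The same holds for $B$.

Compute $\hat\rho_j$ from the first $m_j$ arrivals of $A\cup B$. Let $G$ be the time taken by the next $m_j$ arrivals, and $\hat J$ the fraction of them labelled in $A\cap B$. From that moment, let $G_A$ and $G_B$ be the times that $A$ and $B$ need to receive $m_j$ further arrivals. Put
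$$X_j=\hat J\cdot\frac{m_j-1}{G}\cdot\frac{G_A}{m_j},\qquad Y_j=\hat J\cdot\frac{m_j-1}{G}\cdot\frac{G_B}{m_j}.$$
At most $3m_j$ arrivals of each set are used, which gives (a) and (b).

The strong Markov property gives the independence in (c), and the three factors of $X_j$ are also independent. Since $G$ and $G_A$ are gamma variables of shape $m_j$, these factors have means $\gamma/u$, $u$ and $1/\alpha$. Moreover,
$$\mathbb E\{X_j^2\}\le\frac{\gamma^2+\gamma u/m_j}{\alpha^2}\cdot\frac{m_j-1}{m_j-2}\cdot\frac{m_j+1}{m_j}\le\frac{\gamma^2+\gamma u/m_j}{\alpha^2}\Big(1+\frac4{m_j}\Big).$$
Subtracting $\gamma^2/\alpha^2$ gives the variance bound. The case of $Y_j$ is symmetric. ∎

If we know which set is larger, we simply output $X_0$ or $Y_0$. A sample of fixed size $k$ then gives variance $\mathcal O(1/k)$ on balanced pairs.

## 3 Estimating Similarity

Both measures have the form
$$\frac12\Big(\frac\gamma\alpha+\frac\gamma\beta\Big)\pm\frac12\operatorname{sgn}(\alpha-\beta)\Big(\frac\gamma\alpha-\frac\gamma\beta\Big),\tag{1}$$
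with the plus sign for Braun-Blanquet. We will guess the sign at every level and correct the estimate whenever the guess changes. Each change adds variance, so we abstain until the evidence is strong. Our thresholds have the iterated-logarithm form familiar from sequential tests for the sign of a mean [7].

Let $j^*$ be the first level with $m_j>\max(\alpha,\beta)$, and define
$$\theta_j=4\sqrt{\frac{\ln(j+2)}{m_j}},\qquad
\eta_j=\begin{cases}\operatorname{sgn}(\hat\rho_j)\,\mathbf 1\{|\hat\rho_j|>\theta_j\},&j<j^*,\\ \operatorname{sgn}(\alpha-\beta),&j\ge j^*.\end{cases}$$
For $j\le N$ we can compute $\eta_j$. Indeed, $j\ge j^*$ exactly when both samples have fewer than $m_j$ elements, and then the samples are the sets themselves. With $D_j=(X_j-Y_j)/2$, the estimators are
$$\hat\sigma=\frac{X_0+Y_0}2\pm\Big(\eta_0D_0+\mathbf 1\{N\ge1\}\,2^{N+1}(\eta_N-\eta_{N-1})D_N\Big).\tag{2}$$

**Theorem 1.** *For all nonempty $A$ and $B$, the estimators (2) are unbiased. Let $r=\max(\alpha/\beta,\beta/\alpha)$ and $\Lambda=\ln\ln(16+\max(\alpha,\beta)/k)$. The variance is $\mathcal O(\Lambda/k)$ for Braun-Blanquet and $\mathcal O((r+\Lambda)/k)$ for Simpson.*

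*Proof.* By Lemma 1, the bracket in (2) has expectation
$$\frac12\Big(\frac\gamma\alpha-\frac\gamma\beta\Big)\Big(\mathbb E\{\eta_0\}+\sum_{j=1}^{j^*}\mathbb E\{\eta_j-\eta_{j-1}\}\Big).$$
The last factor telescopes to $\operatorname{sgn}(\alpha-\beta)$, and we obtain (1).

For the variance, assume by symmetry that $\alpha\ge\beta$. Since $u\le2\alpha$ and $\gamma\le\beta$,
$$\mathbb V\{X_j\}\le\frac{12}{m_j},\qquad\mathbb V\{Y_j\}\le\frac{12r}{m_j},\qquad0\le\frac\gamma\beta-\frac\gamma\alpha\le2\rho.\tag{3}$$
Thus $\mathbb E\{D_j^2\}\le\rho^2+12r/m_j$.

Put $p_0=\Pr\{\eta_0\ne1\}$ and $p_j=\Pr\{\eta_j\ne\eta_{j-1}\}$ for $j\ge1$. The two estimators are $X_0+\Gamma$ and $Y_0-\Gamma$, where $\Gamma$ is the bracket in (2) minus $D_0$. By independence,
$$\mathbb E\{\Gamma^2\}=\mathcal O\Big(\frac1m\sum_{j=0}^{j^*}p_j\,(m_j\rho^2+r)\Big).\tag{4}$$
It suffices to show that the sum is $\mathcal O(\ln(j^*+2))$, which is $\mathcal O(\Lambda)$.

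Call level $j$ *early* if $\rho\le\theta_j/2$ and *late* if $\rho\ge2\theta_j$. Since $\theta_{j+1}^2\le\frac45\theta_j^2$, the early levels come first, then $\mathcal O(1)$ intermediate levels, and then the late ones. Hoeffding's inequality [13] gives
$$\begin{aligned}\Pr\{\eta_j\ne0\}&\le2e^{-m_j\theta_j^2/8}=2(j+2)^{-2}&&\text{for early }j<j^*,\\ \Pr\{\eta_j\ne1\}&\le e^{-m_j\rho^2/8}&&\text{for late }j.\end{aligned}\tag{5}$$

If level $\max(j-1,0)$ is late, then $p_j\le2e^{-m_j\rho^2/16}$. The numbers $m_j\rho^2$ are then at least 1 and double at each step. These indices therefore contribute $\mathcal O(1)$ to $\sum p_j(1+m_j\rho^2)$.

Every other index has $m_j\rho^2\le128\ln(j+2)$. Among them, the early indices $1\le j<j^*$ have $p_j\le4(j+1)^{-2}$, and only $\mathcal O(1)$ indices remain. Consequently,
$$\sum_jp_j=\mathcal O(1),\qquad\sum_jp_jm_j\rho^2=\mathcal O(\ln(j^*+2)).$$
This settles the case $r<8$.

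If $r\ge8$, then $\Pr\{\xi\ne1\}=\beta/u\le1/r$, so $\rho\ge3/4$ and $\mathbb V\{\xi\}\le4/r$. As $m\ge45$ ensures $\theta_j\le1/2$, Chebyshev's inequality gives $\Pr\{\eta_j\ne1\}\le64/(rm_j)$. Hence $r\sum_jp_j=\mathcal O(1)$ in this case too. ∎

Stopping at a fixed level trades bias for size. We can also replace the sampled elements by rounded exponential minima, as in [6], using random offsets as in [18].

**Theorem 2.** *Let $s\ge1$ and $\varepsilon\ge0$, and let $L=\ln(\min(n,\varepsilon^{-2})/s)$ exceed a sufficiently large absolute constant. Then*
$$v_\sigma(n,s,\varepsilon)=\mathcal O(L\ln L/s).$$
*If $\varepsilon=0$, $s\le\sqrt n$ and $|\mathcal U|\le n^{\mathcal O(1)}$, this is achieved by a sampler that stores only bits.*

*Proof.* Fix a level $l$. Keep at most $\min(K,3m_l)$ elements, and omit the last term of (2) when $N>l$. The expected size is at most $3m(l+1)$. The sum in (4) now stops at $\min(l,j^*)$, so the variance on balanced pairs is $\mathcal O(\ln(l+2)/m)$.

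There is no bias if $l\ge j^*$. Otherwise, again taking $\alpha\ge\beta$, the bias is at most $2\rho\Pr\{\eta_l\ne1\}$ by (3). This is at most $4\theta_l$: trivially if $l$ is not late, and by (5) if it is.

Choose $l=\lceil3L\rceil$ and $m=\max(45,\lfloor s/(3l+3)\rfloor)$. Then
$$m_l\ge\min(n,\varepsilon^{-2})\,e^L/(24L),$$
so for large $L$ either $m_l>n$ or $4\theta_l\le\varepsilon$. If $s\ge135(l+1)$, we are done. Otherwise, run the scheme with probability $p=s/(135(l+1))$, using a shared coin, and output $\hat\sigma/p$. In the remaining case store nothing and output 0. The expectation is unchanged, and the second moment is $\mathcal O(\ln L/p)=\mathcal O(L\ln L/s)$.

*Storing only bits.* Take independent standard exponentials $e_i(x)$ and uniform offsets $\omega_i\in[0,1)$, and define
$$\mathrm{reg}_i(A)=\big\lfloor\omega_i+\ln\min_{x\in A}e_i(x)\big\rfloor .$$
The register of a union is the minimum of the registers. With $w=\lceil\log_2|\mathcal U|\rceil$, store $A$ explicitly while $w|A|\le K$. Afterwards store $\mathrm{reg}_1$ and the differences $\mathrm{reg}_i-\mathrm{reg}_1$, $i\le K$, in signed unary. Each difference has expected length $\mathcal O(1)$, so the expected size is
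$$\mathcal O(\mathbb E\{\min(K,wn)\}+\log n)=\mathcal O(k\log n).$$
Redefine $j^*=\mathcal O(\log n)$ as the first level with $m_j>w\max(\alpha,\beta)$. Both sets are explicit when $N\ge j^*$. Level $j$ uses the first $3m_j$ registers, in three equal blocks.

In the first block, average $\operatorname{sgn}(\mathrm{reg}_i(B)-\mathrm{reg}_i(A))$. Conditioning on where the minimum over $A\cup B$ falls shows that its mean is
$$\rho'=\frac{(\alpha-\gamma)\psi(\beta/u)-(\beta-\gamma)\psi(\alpha/u)}u,\qquad\psi(t)=\mathbb E\Big\{\min\Big(1,\ln\Big(1+\frac{E'}{tE}\Big)\Big)\Big\},$$
where $E,E'$ are independent standard exponentials. Since $\psi$ decreases, $\rho'\ge\psi(1)\rho$ for $\alpha\ge\beta$. Also $\rho'=0$ for $\alpha=\beta$.

The average of $\exp(\mathrm{reg}_i(C)-\omega_i)$ over a block is distributed as $\bar G/|C|$, where $\bar G$ averages $m_j$ copies of $Ee^{-\omega}$, with $\omega$ uniform and independent of $E$. Let $\kappa=\mathbb E\{\bar G\}=1-1/e$. Comparison with a gamma variable gives $\mathbb E\{\bar G^{-4}\}=\mathcal O(1)$, so
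$$\mathbb V\{1/\bar G\}\le\kappa^{-2}\big(\mathbb E\{(\bar G-\kappa)^4\}\,\mathbb E\{\bar G^{-4}\}\big)^{1/2}=\mathcal O(1/m_j).$$
In the second block, the reciprocal averages divided by $\mathbb E\{1/\bar G\}\ge1/\kappa$ estimate $\alpha$, $\beta$ and $u$ without bias. Hence they estimate $\gamma=\alpha+\beta-u$ with variance $\mathcal O(u^2/m_j)$. In the third block, the averages divided by $\kappa$ estimate $1/\alpha$ and $1/\beta$ without bias, with relative variance $\mathcal O(1/m_j)$.

The products of these estimates are new variables $X_j,Y_j$. On balanced pairs they satisfy (3) up to constants, with $\rho'$ in place of $\rho$. The case $r<8$ of the proof of Theorem 1 now gives unbiasedness and variance $\mathcal O(\log\log n/k)$. Take $k=\Theta(s/\log n)$, using the shared coin as before when $s=\mathcal O(\log n)$, and note that $L=\Theta(\log n)$. ∎

## 4 Lower Bounds

We use a variant of the reduction from Hamming distance to distinct counting [14]. Let $d=\lfloor n/5\rfloor$ and $Q=\{1,\dots,d\}\times\{\pm1\}$. For $x\in\{\pm1\}^d$, put $Q_x=\{(i,x_i)\mid1\le i\le d\}$.

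The stream of $A$ lists $Q_x\times\{1,2\}$ and then $Q_y\times\{1,2\}$. The fixed set $B$ consists of $Q\times\{1\}$ and $d$ new elements. With $\zeta=\langle x,y\rangle/d$, we have $\gamma=d(3-\zeta)/2$, $\alpha=2\gamma$ and $\beta=3d$. The pair is balanced and, writing $\zeta_+=\max(\zeta,0)$,
$$\mathrm{BB}(A,B)=\frac12-\frac{\zeta_+}6,\qquad\mathrm{Simpson}(A,B)=\frac12+\frac{(-\zeta)_+}6.$$
An estimator of either measure with bias $\varepsilon$ and variance $v$ therefore gives an estimator $Z$ of $\zeta_+$ with bias $6\varepsilon$ and variance $36v$. For Simpson we replace $y$ by $-y$.

From now on $x$ is uniform, and $y_i=x_i$ independently with probability $(1+\rho)/2$, where $\rho\in[-1,1]$ is a free parameter. Then $\zeta$ has mean $\rho$ and variance at most $1/d$. With $f(\rho)=\mathbb E_\rho\{Z\}$ and $\nu=6\varepsilon+d^{-1/2}$, we get
$$|f(\rho)-\rho_+|\le\nu,\qquad\mathbb E_\rho\{Z^2\}\le36v+(|\rho|+\nu)^2.\tag{6}$$

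Let $M$ be the memory after the first half of the stream of $A$, let $\mathcal S$ be its size, and put $T=(R,M)$. *The law of $T$ does not depend on $\rho$.* Given $T$, the vector $x$ is uniform on a set $\Omega_T$, whose density in the cube we write as $e^{-\ell}$. Also, $Z=g_T(y)$ for some function $g_T$.

Our first step shows that a sampled element reveals only $\mathcal O(1)$ bits about $x$.

**Lemma 2.** $\mathbb E\{e^{(\ell-8\mathcal S)/64}\}=\mathcal O(1)$. *In particular, $\mathbb E\{\ell\}\le8\,\mathbb E\{\mathcal S\}+\mathcal O(1)$.*

*Proof.* Sort $Q\times\{1,2\}$ by decreasing hash value, and mark the positions of $Q_x\times\{1,2\}$. They form a uniformly random half of all positions. Let $\pi$ be the position of the last element of the sample $\mathsf S$, or 0 if it is empty. Given $R$, the memory is described by the first $\pi$ marks and the auxiliary string. This gives a prefix-free code of length $\lambda=2\pi+2(\mathcal S-|\mathsf S|)+2$. By Kraft's inequality,
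$$\mathbb E\{e^{\ell-\lambda}\mid R\}=\sum_Me^{-\lambda}\le1.$$

Let $\Xi$ be the largest $i\ge0$ such that at most $i/4$ of the first $i$ positions are marked. Then $\pi\le4|\mathsf S|+\Xi$, so $\lambda\le8\mathcal S+2\Xi+2$. Hoeffding's inequality for sampling without replacement [13] gives $\Pr\{\Xi=i\}\le e^{-i/8}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\{e^{(\ell-8\mathcal S)/64}\}^2\le\mathbb E\{e^{(\ell-\lambda)/32}\}\;\mathbb E\{e^{(\Xi+1)/16}\}=\mathcal O(1).$$
The second claim follows from Jensen's inequality. ∎

Next we show that $\varphi_T(\rho)=\mathbb E_\rho\{Z\mid T\}$ is smooth at scales below $\ell^{-1/2}$. The tool is hypercontractivity, whose use for one-way communication follows [8]. It states [17, Ch. 9] that for $\mu:\{\pm1\}^d\to\mathbb R$ and $0\le z\le1$,
$$\sum_Iz^{2|I|}\hat\mu(I)^2\le\|\mu\|_{1+z^2}^2,$$
where norms and Fourier coefficients refer to the uniform measure.

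**Lemma 3.** *The function $\varphi_T$ is a polynomial $\sum_ic_i(T)\rho^i$, and for $0\le z\le1$,*
$$\sum_i|c_i(T)|z^i\le\|g_T\|_2\,e^{\ell z^2}.$$

*Proof.* Let $\mu=e^\ell\mathbf 1_{\Omega_T}$. Since $\mathbb E_\rho\{\prod_{i\in I}y_i\mid T\}=\rho^{|I|}\hat\mu(I)$, we have $c_i(T)=\sum_{|I|=i}\hat g_T(I)\hat\mu(I)$. Apply Cauchy–Schwarz and hypercontractivity, noting that $\|\mu\|_{1+z^2}=e^{\ell z^2/(1+z^2)}$. ∎

The corner of $\rho_+$ is visible at about $L$ dyadic scales. At each scale, it must be produced either by large memories, which are rare, or by small ones, which Lemma 3 controls. Placing the boundary between the two cases optimally yields the factor $\ln L$.

**Theorem 3.** *Let $s\ge1$ and $\varepsilon\ge0$, and let $L=\ln(\min(n,\varepsilon^{-2})/s)$ exceed a sufficiently large absolute constant. For both measures,*
$$v_\sigma(n,s,\varepsilon)=\Theta(L\ln L/s).$$

*Proof.* By Theorem 2, only the lower bound remains. Lemma 2 gives $\mathbb E\{\ell\}\le b$, where $b=Cs\ge1$ and $C$ is an absolute constant.

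Below, $t$ ranges over the powers of two in $[8\nu,b^{-1/2}]$. Their number is $q=L/(2\ln2)+\mathcal O(1)$. Write $\Delta_tf=f(t)+f(-t)-2f(0)$. By (6), $\Delta_tf\ge t-4\nu\ge t/2$. Since $f=\mathbb E\{\varphi_T\}$,
$$\frac q2\le\mathbb E\Big\{\sum_t\frac{|\Delta_t\varphi_T|}t\Big\}.\tag{7}$$
Put $W=36v+4/b$. From (6) and the conditional Jensen inequality,
$$\mathbb E\{\|g_T\|_2^2\}=\mathbb E_0\{Z^2\}\le W,\qquad\mathbb E\{(\Delta_t\varphi_T)^2\}\le16W.\tag{8}$$

Let $a=\frac13\ln q\ge1$, and split the sum in (7) at the random scale $z=\min(1,\sqrt{a/\ell})$, with $z=1$ if $\ell=0$.

*Scales $t\le z$.* The constant and linear terms cancel in $\Delta_t\varphi_T$. Lemma 3 therefore gives $|\Delta_t\varphi_T|\le2(t/z)^2e^a\|g_T\|_2$. We have $\sum_{t\le z}t\le2z$ and $\mathbb E\{z^{-2}\}\le1+b/a\le2b$. Hence
$$\mathbb E\Big\{\sum_{t\le z}\frac{|\Delta_t\varphi_T|}t\Big\}\le4e^a\,\mathbb E\Big\{\frac{\|g_T\|_2}z\Big\}\le6e^a\sqrt{Wb}.$$

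*Scales $t>z$.* If there are any, then $z^2=a/\ell$. Thus $\sum_{t>z}t^{-2}\le4\ell/(3a)$ always holds. Using (8) and Cauchy–Schwarz twice,
$$\begin{aligned}\mathbb E\Big\{\sum_{t>z}\frac{|\Delta_t\varphi_T|}t\Big\}&\le4\sqrt W\sum_t\frac{\Pr\{t>z\}^{1/2}}t\\&\le4\sqrt{Wq}\,\Big(\mathbb E\Big\{\sum_{t>z}t^{-2}\Big\}\Big)^{1/2}\le5\sqrt{\frac{Wbq}a}.\end{aligned}$$

Finally, $e^a=q^{1/3}\le\sqrt{q/a}$, so (7) gives $q/2\le11\sqrt{Wbq/a}$. That is,
$$36vb+4=Wb\ge\frac{q\ln q}{1452}.$$
For large $L$ this implies $v=\Omega(L\ln L/s)$. ∎

Taking $\varepsilon=0$, and using that $v_\sigma$ is nonincreasing in $s$, we obtain the threshold announced in the abstract.

**Corollary 1.** *For $s(n)\ge1$, we have $v_\sigma(n,s(n),0)\to0$ if and only if $s(n)/(\log n\log\log n)\to\infty$.*

Thus every sampler of expected size $\mathcal O(\log n)$ forces variance $\Omega(\log\log n)$ on unbiased estimators, and Theorem 1 attains this order.

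When the size is concentrated, as it is for AS, we can also bound the bias from below. The argument uses polynomial approximation, as in the estimation of nonsmooth functionals [3]. We need Bernstein's theorem [1]: every polynomial of degree at most $p$, $p\ge1$, differs from $|t|$ by $\Omega(1/p)$ somewhere in $[-1,1]$.

**Theorem 4.** *Suppose that $\mathbb E\{e^{\mathcal S}\}\le e^s$ on all streams with at most $n$ distinct elements, and that $s$ and $n/(s\ln s)$ exceed a sufficiently large absolute constant. For either measure, an estimator with variance at most 1 on balanced pairs has bias $\Omega(1/\sqrt{s\ln s})$ on some balanced pair.*

*Proof.* Let $\varepsilon$ be the worst bias. We may assume $\nu\le1$. Lemma 2 and Cauchy–Schwarz give
$$\mathbb E\{e^{\ell/128}\}=\mathcal O\big(\mathbb E\{e^{\mathcal S/8}\}^{1/2}\big)=\mathcal O(e^{s/16}),$$
which is at most $e^{b/128}$ for some $b=\Theta(s)$. By Jensen's inequality, $\mathbb E\{e^{2\ell z^2}\}\le e^{2bz^2}$ for $z\le1/16$. Write $f(\rho)=\sum_ic_i\rho^i$. Lemma 3, (6) and Cauchy–Schwarz then give $\sum_i|c_i|z^i\le7e^{bz^2}$.

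Take $p=\lceil\ln b\rceil$ and $z=\sqrt{p/b}\le1/16$. For $|\rho|\le z/e^2$, the terms of degree greater than $p$ total at most $7e^{-p}\le7/b$. So a polynomial of degree at most $p$ approximates $\rho_+=(\rho+|\rho|)/2$ on this interval within $\nu+7/b$. Bernstein's theorem yields
$$6\varepsilon+d^{-1/2}+7/b=\Omega(z/p)=\Omega(1/\sqrt{s\ln s}).$$
Under our hypotheses, the last two terms on the left can be absorbed. ∎

For AS, independence of the record indicators gives $\mathbb E\{e^{\mathcal S}\}\le e^{(e-1)\mathbb E\{\mathcal S\}}$. With fixed $k$, every estimator of variance at most 1 based on AS therefore has worst-case bias $\Omega(1/\sqrt{\log n\log\log n})$.

## 5 Final Remarks

Not knowing which set is larger raises the variance of unbiased estimation from $\mathcal O(1/s)$ to $\Theta(L\ln L/s)$. This is a price for small bias only. Truncating our estimator at level 0 gives mean squared error $\mathcal O(1/s)$ on balanced pairs, so the higher levels pay off when many independent estimates are averaged. Our estimates may fall outside $[0,1]$, and we have not optimized the constants.

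Two questions remain open. The proof of Theorem 3 relies on the law of the memory being independent of $\rho$, which fails with several passes, and we do not know whether further passes reduce the price. It would also be useful to know how much independence the hash function needs for exact unbiasedness with the same variance.
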